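\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\tr}{T_{\mathrm{R}}}
\newcommand{\ps}{\mathbin{\|}}

\begin{document}
\title{Tight Dimension-Free Query Bounds for Elastic Concave Mappings with Applications to Network Planning and Max-Min Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
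\maketitle

\begin{abstract}
Load estimation, power estimation, and receive beamforming lead to positive concave mappings that remain concave when all inputs and outputs are replaced by their reciprocals. We call such mappings elastic, and we determine how many queries to a mapping and its derivatives are needed, in the worst case over all dimensions, for two basic planning tasks. Let $\kappa$ be the ratio between the resource budget and the requirement without interference. Computing the fixed point with relative error $\epsilon$, or certifying that no fixed point meets the budget, takes $\Theta(\log\kappa+\log\log(1/\epsilon))$ queries. The bound is attained by an increasing iteration that needs no feasible starting point and squares the relative error at every step if a fixed point exists. Max-min optimization is strictly harder. For large $\kappa$ and small $\epsilon\ge1/\kappa$, estimating an optimal utility in $[1,2]$ with error $\epsilon$ takes $\Theta(\log\kappa\,\log(1/\epsilon))$ queries, so bisection over feasibility tests is optimal up to a constant factor. The lower bounds hold for randomized algorithms with arbitrary local information about the mapping. They concern the whole elastic class, which we identify with beamforming under general convex constraints and costs.
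\end{abstract}

\section{Introduction}

The load of the cells of a wireless network, the power that induces a given load, and the smallest uplink power that meets given quality targets are all fixed points of positive concave mappings \cite{yates,siomina,power,source}. A planner needs to know whether the fixed point lies within the available budget, where it lies, and by what factor the demands can grow before the budget is exhausted. The last question is a max-min fairness problem \cite{sb04,nuzman}.

Cavalcante, Shen, and Sta\'nczak \cite{source} approach the first two questions with a matrix built from the recession functions of the mapping. This \emph{lower bounding matrix} yields a necessary condition for the existence of a fixed point. It also yields an increasing iteration that is never slower than the standard iteration of \cite{yates}. Later studies characterize existence by a nonlinear spectral radius \cite{liao} and prove that the standard iteration converges geometrically \cite{piotrowski}. The Newton-type iteration analyzed by Boche and Schubert \cite{bs08} converges superlinearly from a feasible initialization. These results do not tell us how much acceleration is possible in a large network, or whether the third question is more expensive than the first two.

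Our first objective is to find the limit of acceleration for the mappings that arise in the above applications. Concavity bounds a function from above by an arithmetic mean. We observe that these mappings are also bounded from below by the harmonic mean with the same weights, and we call mappings with this property \emph{elastic}. Let $\kappa$ be the ratio between the budget and the requirement without interference. For elastic mappings, we show that
\[
\lceil\log_2(2\kappa\ln(1/\epsilon))\rceil
\]
Jacobian evaluations and linear solves suffice to reject the design or to obtain every component of the fixed point with relative error $\epsilon$. We then show that, in high dimension, every algorithm with local access to the mapping needs
\[
\tfrac12\log_2\kappa+\log_2\ln(1/\epsilon)-O(1)
\]
queries. Proposition~\ref{prop.p1} proves bounds of this type for a scale of classes indexed by a curvature parameter $r\ge1$. As $r\to\infty$, the possibility of acceleration disappears.

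Our second objective is to settle the cost of max-min optimization in the same model. Bisection over feasibility tests looks wasteful, and well-known algorithms update the utility and the resource vector together \cite{sb04,nuzman}. Proposition~\ref{prop.p2} shows that no algorithm improves on bisection by more than a constant factor over the elastic class, provided that $\kappa$ is large and that the accuracy $\epsilon$ is small but at least $1/\kappa$. In particular, for $\epsilon=1/\kappa$, a fixed point costs $\Theta(\log\kappa)$ queries, whereas the max-min utility costs $\Theta(\log^2\kappa)$ queries.

Several ingredients have precedents. Concavity in both direct and reciprocal variables is classical for resistor networks \cite{shannon}, and linearization in reciprocal variables is standard in structural optimization \cite{fleury}. Newton's method for monotone polynomial systems has been analyzed with comparison vectors in \cite{esparza}. Our lower bounds release information one layer at a time, as in \cite{nemirovski}, and they hide a partition behind a function that ignores nearly balanced inputs, as in \cite{feige}. The standard iteration is known to be unimprovable for Bellman operators within a class of first-order methods \cite{goyal}, and higher-order derivatives are known not to accelerate the computation of fixed points of general contractions \cite{jang}. Optimality of nested binary search is known for Tarski fixed points on a two-dimensional grid \cite{tarski}. None of these lower bounds is stated for elastic mappings, for which a large acceleration is in fact possible.

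Section~\ref{sect.prelim} fixes the problems and the query model, and Sect.~\ref{sect.elastic} develops the properties of elastic functions. The complexity of fixed point computation is derived in Sect.~\ref{sect.fixed}, and that of max-min optimization in Sect.~\ref{sect.maxmin}. Network models are treated in Sect.~\ref{sect.app}.

\section{Preliminaries}
\label{sect.prelim}

We write $\real_+:=[0,\infty[$ and $\real_{++}:=\,]0,\infty[$, and $\one$ is the vector of ones. Inequalities, products, quotients, and scalar functions of vectors act component-wise. The parallel sum of $a,b\in\real_+$ is $a\ps b:=ab/(a+b)$, with $0\ps0:=0$. It is continuous, and
\[
\tfrac12\min\{a,b\}\le a\ps b\le\min\{a,b\}.
\]
For a probability vector $\bpi$ and $s\ne0$, the power mean is $A_s(\bz;\bpi):=(\sum_k\pi_kz_k^s)^{1/s}$. It is nondecreasing in $s$, and it is concave in $\bz$ if $s\le1$.

As in \cite{source}, a mapping $T=[f_1,\ldots,f_N]^t:\real_+^N\to\real_{++}^N$ is \emph{positive concave} if its components are concave and upper semicontinuous. A vector $\bx\in\real_{++}^N$ with $\bx\le T(\bx)$ is called a \emph{subsolution}.

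\begin{fact}\label{fact.basic}
(\cite{yates}, \cite[Proposition~1]{source}) A positive concave mapping $T$ is nondecreasing and has at most one fixed point $\bx^\star$. This point exists if and only if $T(\bx)\le\bx$ for some $\bx\in\real_+^N$. In this case $T^n(\bx)\to\bx^\star$ for every $\bx\in\real_+^N$. Hence $\bx\le T(\bx)$ implies $\bx\le\bx^\star$, and $T(\bx)\le\bx$ implies $\bx^\star\le\bx$.
\end{fact}

After a change of units in each coordinate, we may assume that $T(\zero)\ge\one$, and we then call $T$ \emph{normalized}. Given a normalized mapping, a budget $\kappa\ge2$, and an accuracy $\epsilon\in\,]0,1/4]$, we study the following problems:
\begin{itemize}
\item[P1)] Either declare correctly that $T$ has no fixed point in $[0,\kappa]^N$, or return a vector $\bx$ such that $\bx^\star$ exists and $(1-\epsilon)\bx^\star\le\bx\le\bx^\star$.
\item[P2)] Knowing that the max-min utility
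\[
c^\star:=\sup_{\bx\in[0,\kappa]^N}\ \min_i\ x_i/f_i(\bx)
\]
belongs to $[1,2]$, return a number within $\epsilon$ of $c^\star$.
\end{itemize}
Problem P1) combines the two problems posed in \cite{source}, with the budget made explicit. By Fact~\ref{fact.basic}, for $c>0$ we have $c^\star\ge c$ if $cT$ has a fixed point in $[0,\kappa]^N$, and $c^\star\le c$ otherwise.

\begin{definition}\label{def.query}
(Query model) An algorithm knows $N$, $\kappa$, $\epsilon$, and a class containing $T$. It adaptively queries points $\bx\in\real_+^N$. The answer contains $T(\bx)$ and, where it exists, the Jacobian. It may contain any other local information; we only require that mappings agreeing on a neighborhood of $\bx$ in $\real_+^N$ give the same answer. Computation is exact and unrestricted. The algorithm may be randomized, and it must be correct with probability at least $2/3$ for each mapping in the class. The \emph{dimension-free complexity} of a problem is the least $n$ such that, for every $N$, some algorithm solves it with at most $n$ queries.
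\end{definition}

The algorithms proposed below are deterministic, and they use only values and Jacobians.

\section{Elastic functions}
\label{sect.elastic}

This section introduces the property behind both the algorithms and the lower bounds.

\begin{definition}
(Elastic functions and mappings) Let $r\ge1$. A function $f:\real_{++}^N\to\real_{++}$ is \emph{$r$-elastic} if both $f$ and
\[
f^{[r]}:\real_{++}^N\to\real_{++}:\by\mapsto f(\by^{-1/r})^{-r}
\]
are concave. A positive concave mapping is $r$-elastic if the restrictions of its components to $\real_{++}^N$ are $r$-elastic. \emph{Elastic} means $1$-elastic.
\end{definition}

The name refers to the next lemma, which places $f$ between two functions with constant elasticity of substitution \cite{arrow}.

\begin{lemma}\label{lemma.means}
An $r$-elastic function $f$ is differentiable and nondecreasing. At each $\bx\in\real_{++}^N$, the numbers $\pi_k:=x_k\partial_kf(\bx)/f(\bx)$ and $\pi_0:=1-\sum_{k=1}^N\pi_k$ form a probability vector. With the convention $z_0=1$, every $\bz\in\real_{++}^N$ satisfies
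\begin{equation}\label{eq.means}
A_{-r}(\bz;\bpi)\le\frac{f(\bx\bz)}{f(\bx)}\le A_1(\bz;\bpi).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By concavity, $f$ has an affine majorant that touches it at $\bx$. The majorant is positive on $\real_{++}^N$, so its coefficients and its constant term are non-negative. This gives the upper bound in \eqref{eq.means} for some probability vector. The same argument applied to $f^{[r]}$ at $\bx^{-r}$ gives the lower bound for a second probability vector. The two bounds are smooth and agree at $\bz=\one$, so their gradients agree there. Hence the two vectors coincide, and $f$ is differentiable at $\bx$ with the stated non-negative derivatives.
\end{IEEEproof}

\begin{lemma}\label{lemma.calculus}
Let $r\ge1$. Nonzero affine functions with non-negative coefficients and constant term, weighted geometric means, the means $A_{-r}$, and the parallel sum are $r$-elastic. If $f,g_1,\ldots,g_m$ are $r$-elastic, then so is $f(g_1,\ldots,g_m)$.
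\end{lemma}
\begin{IEEEproof}
The listed functions are concave. Up to positive factors and a frozen argument, their transforms are, respectively, $A_{-1/r}$, a geometric mean, $A_1$, and $A_{1/r}$, all of which are concave. The transform of $f(g_1,\ldots,g_m)$ is $f^{[r]}(g_1^{[r]},\ldots,g_m^{[r]})$. Both compositions are concave because $f$ and $f^{[r]}$ are concave and nondecreasing.
\end{IEEEproof}

Concave interference functions are infima of linear functions \cite{bsconcave}. Elastic functions have a more specific representation, in which $\bw$ plays the role of a beamformer and $\varphi_k(\bw)$ that of the amplitude received from the $k$th interferer.

\begin{proposition}\label{prop.rep}
A function $f:\real_{++}^N\to\real_{++}$ is elastic if and only if
\begin{equation}\label{eq.rep}
f(\bx)=\inf_{\bw\in\mathcal W}\ \sum_{k=0}^Nx_k\varphi_k(\bw)^2\qquad(x_0:=1)
\end{equation}
for a nonempty convex subset $\mathcal W$ of a real vector space and convex functions $\varphi_0,\ldots,\varphi_N:\mathcal W\to\real_+$.
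\end{proposition}
\begin{IEEEproof}
Assume \eqref{eq.rep}. Then $f$ is concave. With $y_0:=1$, the number $f^{[1]}(\by)$ is the supremum of all $s>0$ such that some $\bv\in s\mathcal W$ satisfies
\[
\sum_{k=0}^N\frac{(s\varphi_k(\bv/s))^2}{y_k}\le s.
\]
The perspective $s\varphi_k(\bv/s)$ is convex and non-negative, and $a^2/y$ is jointly convex and nondecreasing in $a\ge0$. Therefore, the admissible triples $(\by,s,\bv)$ form a convex set, and $f^{[1]}$ is concave.

Conversely, let $f$ be elastic. With $\bpi$ as in Lemma~\ref{lemma.means}, set $w_k(\bx):=\sqrt{f(\bx)\pi_k/x_k}$ for $k=0,\ldots,N$, so that $\sum_kx_kw_k(\bx)^2=f(\bx)$. Write $\bw=\bw(\bx)$ and $\bw'=\bw(\bx')$. We bound $f(\by)$ from below with \eqref{eq.means} at $\bx$, and from above with \eqref{eq.means} at $\bx'$, to obtain
\[
f(\bx)^2\le\Big(\sum_kx_k^2w_k^2/y_k\Big)\Big(\sum_ky_k(w_k')^2\Big).
\]
The right-hand side is invariant under scaling of $(y_0,\ldots,y_N)$, so $y_0>0$ may be arbitrary. Taking $y_k=x_k(w_k+\delta)/(w'_k+\delta)$ and $\delta\to0^+$ gives $f(\bx)\le\sum_kx_kw_kw_k'$. This inequality extends to every $\bw'$ in the convex hull $\mathcal W$ of $\{\bw(\bx')\mid\bx'\in\real_{++}^N\}$. By the Cauchy--Schwarz inequality, $f(\bx)\le\sum_kx_k(w'_k)^2$ on $\mathcal W$, with equality at $\bw'=\bw$. Thus \eqref{eq.rep} holds with $\varphi_k(\bw)=w_k$.
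\end{IEEEproof}

\section{Optimal acceleration for elastic mappings}
\label{sect.fixed}

Let $Q_1(r,\kappa,\epsilon)$ be the dimension-free complexity of P1) for normalized $r$-elastic mappings. We first construct an algorithm, and we then show that little room for improvement remains.

\subsection{An increasing iteration that squares the error}

Replacing $T$ by its tangent gives Newton's method, whose linear system need not have a positive solution when we start below the fixed point. We use instead the lower bound in \eqref{eq.means}, which is affine in the variables $\bz^{-r}$ after it is raised to the power $-r$.

\begin{definition}
(Reciprocal step) Let $\bx$ be a subsolution of an $r$-elastic mapping $T$. Set $\bth:=T(\bx)/\bx\ge\one$ and $[\bPi]_{i,k}:=x_k\partial_kf_i(\bx)/f_i(\bx)$. We define $\tr(\bx):=\bx\bv^{-1/r}$, where $\bv$ solves
\begin{equation}\label{eq.step}
(\mathrm{diag}(\bth^r)-\bPi)\bv=\one-\bPi\one.
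\end{equation}
\end{definition}

\begin{proposition}\label{prop.step}
Let $T$ be $r$-elastic, and let $\bx$ be a subsolution. Then $\tr(\bx)$ is well defined, it is a subsolution, and $\tr(\bx)\ge\bx$. Moreover, for every subsolution $\by$ and every $t\in\,]0,1]$,
\begin{equation}\label{eq.progress}
\bx\ge t\by\ \Rightarrow\ \tr(\bx)\ge\psi_r(t)\by,
\end{equation}
where $\psi_r(t):=t(1+r-rt)^{1/r}\in[t,1]$.
\end{proposition}
\begin{IEEEproof}
The tangent of $f_i$ at $\bx$ majorizes $f_i$ at $\zero$, so $\one-\bPi\one\ge T(\zero)/T(\bx)>\zero$. Hence
\[
\Psi(\bv):=\bth^{-r}(\one-\bPi\one+\bPi\bv)
\]
is a nondecreasing contraction in the $\infty$-norm, with $\Psi(\zero)>\zero$ and $\Psi(\one)\le\one$. Its fixed point $\bv$ is the unique solution of \eqref{eq.step}, and $\zero<\bv\le\one$. Thus $\tr(\bx)\ge\bx$. The lower bound in \eqref{eq.means} gives
\[
T(\bx\bv^{-1/r})\ge\bx\,\Psi(\bv)^{-1/r}=\bx\bv^{-1/r},
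\]
so $\tr(\bx)$ is a subsolution.

To prove \eqref{eq.progress}, we may replace $\by$ by $\max\{\bx,\by\}$, which is a subsolution because $T$ is nondecreasing. The components of $\bz:=\by/\bx$ and of $\boldsymbol m:=\one-\bPi\one+\bPi\bz$ then lie in $[1,1/t]$. From $\by\le T(\by)$ and the upper bound in \eqref{eq.means}, we get $\bz\le\bth\boldsymbol m$. Consider the affine function
\[
\Phi(s):=\frac{1+r-rts}{1+r-rt},\qquad s\in[1,1/t].
\]
It is positive and decreasing, and $\Phi(1)=1$. The derivative of $s^r\Phi(s)$ is a positive multiple of $s^{r-1}(1-ts)$, so $s^r\Phi(s)$ is nondecreasing. We claim that
\[
(\forall i)\quad\Phi(m_i)\le\theta_i^r\Phi(z_i).
\]
If $z_i\le m_i$, the claim follows from $\theta_i\ge1$. If $z_i>m_i$, then $\Phi(m_i)\le(z_i/m_i)^r\Phi(z_i)\le\theta_i^r\Phi(z_i)$.

Since $\Phi$ is affine and $\Phi(1)=1$, the claim reads $\Psi(\Phi(\bz))\le\Phi(\bz)$. Iterating $\Psi$ yields $\bv\le\Phi(\bz)$. Consequently,
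\[
(\by/\tr(\bx))^r=\bz^r\bv\le\bz^r\Phi(\bz)\le t^{-r}\Phi(1/t)\one.
\]
The scalar $t^{-r}\Phi(1/t)$ equals $\psi_r(t)^{-r}$ and belongs to $[1,t^{-r}]$, which completes the proof.
\end{IEEEproof}

Proposition~\ref{prop.step} does not assume that a fixed point exists. For this reason, the same iteration also tests feasibility.

\begin{lemma}\label{lemma.solve}
Let $T$ be normalized and $r$-elastic. Define $\bx_0:=\one$, $\bx_{n+1}:=\tr(\bx_n)$, $t_0:=1/(2\kappa)$, and $t_{n+1}:=\psi_r(t_n)$. Assume that $t_n\ge1-\epsilon$. If $\|\bx_n\|_\infty>\kappa$, then $T$ has no fixed point in $[0,\kappa]^N$. Otherwise, $\bx^\star$ exists and $(1-\epsilon)\bx^\star\le\bx_n\le\bx^\star$. In particular, $Q_1(r,\kappa,\epsilon)\le n$.
\end{lemma}
\begin{IEEEproof}
The iterates are subsolutions, so they lie below any fixed point. This proves the first assertion. For $K\ge1$, the positive concave mapping $\min\{T,K\one\}$ has a fixed point $\by_K\le K\one$ by Fact~\ref{fact.basic}. This vector is a subsolution of $T$, and it is a fixed point of $T$ if $\|\by_K\|_\infty<K$. By \eqref{eq.progress}, $\bx_n\ge t_n\by_{2\kappa}$. If $\|\bx_n\|_\infty\le\kappa$, then $\|\by_{2\kappa}\|_\infty\le\kappa/(1-\epsilon)<2\kappa$, and so $\by_{2\kappa}=\bx^\star$.
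\end{IEEEproof}

\begin{Cor}\label{cor.square}
Let $T$ be normalized and elastic, and let $\bx_n$ be as in Lemma~\ref{lemma.solve} with $r=1$.
\begin{enumerate}
\item If $\bx^\star$ exists, then $e_n:=\|\one-\bx_n/\bx^\star\|_\infty<1$ satisfies $e_{n+1}\le e_n^2$ for every $n\ge0$.
\item If $T$ has no fixed point, then $\|\bx_n\|_\infty\ge2^n$ for every $n\ge0$.
\item Problem P1) is solved after $\lceil\log_2(2\kappa\ln(1/\epsilon))\rceil$ steps.
\end{enumerate}
\end{Cor}
\begin{IEEEproof}
We have $1-\psi_1(t)=(1-t)^2$. The first assertion is \eqref{eq.progress} with $\by=\bx^\star$. If there is no fixed point, then $\|\by_K\|_\infty=K$ for every $K\ge1$. Hence $\|\bx_n\|_\infty\ge K(1-(1-1/K)^{2^n})$, and we let $K\to\infty$. The last assertion follows from $1-t_n\le\exp(-2^n/(2\kappa))$.
\end{IEEEproof}

\subsection{Lower bounds for all algorithms}

The hard mappings are assembled from functions that reveal nothing about their parameters until the query is correlated with a hidden set. Fix $r\ge1$, a rational $\alpha\in\,]0,1[$, and $\tau>1$. For $s\in\{1,-r\}$ and $a,b>0$, let
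\[
G_s(a,b):=\begin{cases}
a^\alpha b^{1-\alpha},&a\le\tau b,\\
\tau^\alpha\big(\alpha(a/\tau)^s+(1-\alpha)b^s\big)^{1/s},&a>\tau b.
\end{cases}
\]

\begin{definition}
(Switches) Let $S\subset\{1,\ldots,d\}$ have $\alpha d$ elements. For $\bz\in\real_{++}^d$, denote by $a_S(\bz)$ and $b_S(\bz)$ the geometric means of the components of $\bz$ inside and outside $S$, respectively. The \emph{switch} with set $S$ is the pair of functions $G_s^S(\bz):=G_s(a_S(\bz),b_S(\bz))$, $s\in\{1,-r\}$. It is \emph{idle} at $\bz$ if $a_S(\bz)<\tau b_S(\bz)$.
\end{definition}

\begin{lemma}\label{lemma.switch}
Switches have the following properties:
\begin{enumerate}
\item $G_s^S$ is $r$-elastic, and $G_s^S(\bz)\le\max_kz_k$.
\item If the switch is idle at $\bz$, then near $\bz$ both of its functions equal the geometric mean of all $d$ inputs.
\item Given $\Omega\ge1$ and $\delta>0$, the following holds for all sufficiently large $d$ with $\alpha d$ an integer. If $\max_kz_k\le\Omega\min_kz_k$ and $S$ is uniformly distributed, then the switch is idle at $\bz$ with probability at least $1-\delta$.
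\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Both expressions defining $G_s$ are $r$-elastic by Lemma~\ref{lemma.calculus}. On the ray $a=\tau b$, they have the same value $\tau^\alpha b$ and the same logarithmic derivatives $(\alpha,1-\alpha)$. Hence $G_s(\cdot,1)$ and $G_s^{[r]}(\cdot,1)$ are continuously differentiable and concave on each of two adjacent intervals covering $\real_{++}$. They are therefore concave, and so are their perspectives $G_s$ and $G_s^{[r]}$. Lemma~\ref{lemma.calculus} now applies to $G_s^S$. The bound follows from monotonicity and $G_s(a,a)=a$.

2) The inequality $a_S<\tau b_S$ persists near $\bz$, and $a_S^\alpha b_S^{1-\alpha}=\prod_kz_k^{1/d}$.

3) Let $\mu$ be the average of $\ln z_1,\ldots,\ln z_d$. Then $\ln(a_S/b_S)=(\ln a_S-\mu)/(1-\alpha)$. The variable $\ln a_S$ is the mean of a sample drawn without replacement, so it has expectation $\mu$ and variance at most $(\ln\Omega)^2/(\alpha d)$. The result follows from Chebyshev's inequality.
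\end{IEEEproof}

A \emph{random chain of length $n$} consists of blocks of coordinates numbered $0,\ldots,n$, together with independent random subsets $S_0,\ldots,S_n$ of these blocks. For $j<n$, block $j$ has $d$ coordinates, and $S_j$ is uniform among the sets of size $\alpha d$. Block $n$ has one coordinate, and $S_n$ is empty with probability $1/2$. We refer to the switch with set $S_j$, $j<n$, as switch $j$. A coordinate $i$ of block $j$ has the exponent $s(i):=1$ if $i\in S_j$, and $s(i):=-r$ otherwise.

\begin{lemma}\label{lemma.chain}
Let $\alpha\in\,]0,1[$ and $\gamma:=1-1/\kappa$. Using means with weights $(\alpha,1-\alpha)$, define $a_0:=\kappa$, $b_0:=1$, and
\begin{align*}
a_{j+1}&:=1+\gamma A_1(a_j,b_j),\\
b_{j+1}&:=1+\gamma A_{-r}(a_j,b_j).
\end{align*}
If $\epsilon<1-b_n/a_n$, then $Q_1(r,\kappa,\epsilon)>n$. This remains true if $T$ is known to be bounded and to have a fixed point in $[0,\kappa]^N$.
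\end{lemma}
\begin{IEEEproof}
By induction, $1\le b_j<a_j\le\kappa$. By continuity, we may assume that $\alpha$ is rational. For $B>1$, let
\[
\chi(\xi):=1/B+(1-1/B)(\xi\ps B)\in[1/B,B].
\]
Take a random chain of length $n$, and write $\bx^{(j)}$ for block $j$ of $\bx$. In block $0$, set $f_i:=\kappa$ for $i\in S_0$ and $f_i:=1$ otherwise. In block $j+1$, set
\[
f_i(\bx):=1+\gamma\,G_{s(i)}^{S_j}\big(\chi(\bx^{(j)})\big).
\]
The resulting mapping is continuous, bounded, normalized, and $r$-elastic, and $T(\kappa\one)\le\kappa\one$.

In block $j$, the fixed point takes a value $a_j'$ on $S_j$ and a value $b_j'$ elsewhere. These values depend neither on $d$ nor on the sets. Since $a_j>b_j$, induction shows that $(a'_j,b'_j)\to(a_j,b_j)$ as $\tau\to1^+$ and $B\to\infty$. Fix $\tau$ and $B$ such that $b_n'<(1-\epsilon)a_n'$. Then no output is correct for both values of $S_n$.

Given an algorithm with $n$ queries, consider a simulated run in which the $t$th query is answered after every switch $j\ge t-1$ has been replaced by the geometric mean of its inputs. The mapping used for this answer depends only on $S_0,\ldots,S_{t-1}$. Therefore, the $t$th query is independent of $S_{t-1},\ldots,S_n$, and the output is independent of $S_n$. The simulated output is thus correct with probability at most $1/2$.

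By Lemma~\ref{lemma.switch} with $\Omega=B^2$ and $d$ large, all replaced switches are idle at the corresponding queries, except on an event of probability at most $n^2\delta$. Outside this event, the simulated and the true runs coincide. For small $\delta$, the success probability averaged over the sets is below $2/3$, so it is below $2/3$ for some mapping.
\end{IEEEproof}

We can now determine the complexity of P1).

\begin{proposition}\label{prop.p1}
There is an absolute constant $C$ such that, for all $r\ge1$, $\kappa\ge2$, and $\epsilon\in\,]0,1/4]$, with $q:=(1+r)^{1/r}$,
\begin{align*}
Q_1(r,\kappa,\epsilon)&\le\log_q\kappa+\log_2\ln(1/\epsilon)+Cr,\\
Q_1(r,\kappa,\epsilon)&\ge\tfrac12\log_q\kappa+\log_2\ln(1/\epsilon)-Cr.
\end{align*}
\end{proposition}
\begin{IEEEproof}
(Upper bound) We follow the sequence $t_n$ of Lemma~\ref{lemma.solve} through three stages. While $t_n\le1/2$, we have
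\[
t_{n+1}/t_n\ge(1+r/2)^{1/r}\ge\exp(1/(2+r)),
\]
so the terms $t_n$ of this stage sum to at most $(3+r)/2\le2r$. In this stage we also have
\[
t_{n+1}/t_n\ge q(1-t_n)^{1/r}\ge q\exp(-2t_n/r).
\]
Hence the stage lasts at most $\log_q(2\kappa)+4/\ln q=\log_q\kappa+O(r)$ steps.

Next, let $\eta_n:=1-t_n$. While $\eta_n\ge1/(3r)$, each step multiplies $t_n$ by at least $(4/3)^{1/r}$, so the second stage lasts $O(r)$ steps. Finally, $(1+r\eta)^{1/r}\ge1+\eta-r\eta^2/2$ for $\eta\ge0$, which gives $\eta_{n+1}\le\frac32r\eta_n^2$. The quantity $\frac32r\eta_n$ is now at most $1/2$, and its next value is at most its square. Thus $\lceil\log_2\log_2(1/\epsilon)\rceil$ further steps suffice.

(Lower bound) We apply Lemma~\ref{lemma.chain} with $\alpha=r/(1+r)$. The function $\ln(1+r)-r\ln(1+1/r)$ vanishes at $r=1$, and its derivative is at least $2/(1+r)-1/r\ge0$. Hence $q\ge1+1/r=1/\alpha$. From $a_{j+1}\ge\alpha a_j$ and $b_{j+1}\le1+qb_j$, we obtain
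\[
a_j\ge\kappa q^{-j},\qquad b_j\le\frac{q^{j+1}}{q-1}\le(1+r)q^j.
\]
Therefore, $a_{j_0}\ge2b_{j_0}$ for
\[
j_0:=\max\Big\{0,\Big\lfloor\tfrac12\log_q\frac{\kappa}{2+2r}\Big\rfloor\Big\}\ge\tfrac12\log_q\kappa-r-1.
\]
Let $\Delta_j:=a_j/b_j-1$. With all means evaluated at $(a_j,b_j)$, we have $1\le A_{-r}\le A_{-1}$, and so
\begin{align*}
\Delta_{j+1}&=\frac{\gamma A_{-r}}{1+\gamma A_{-r}}\Big(\frac{A_1}{A_{-r}}-1\Big)
\ge\frac13\Big(\frac{A_1}{A_{-1}}-1\Big)\\
&=\frac{\alpha(1-\alpha)\Delta_j^2}{3(1+\Delta_j)}\ge\frac{\min\{\Delta_j,1\}^2}{24r}.
\end{align*}
By induction, $\Delta_{j_0+m}\ge(24r)^{1-2^m}$, which implies that $1-b_{j_0+m}/a_{j_0+m}>(24r)^{-2^m}$. Lemma~\ref{lemma.chain} gives $Q_1>j_0+m$ for every integer $m\ge0$ with $2^m\ln(24r)\le\ln(1/\epsilon)$. It also gives $Q_1>j_0$ in all cases, because $\epsilon<1/2$. The result follows.
\end{IEEEproof}

\begin{remark}
Concavity alone allows no worst-case acceleration. If $T$ is normalized and $\bx^\star\le\kappa\one$, then
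\[
T(t\bx^\star)\ge t\bx^\star+(1-t)T(\zero)\ge(1-\gamma(1-t))\bx^\star
\]
for $t\in[0,1]$, so $T^n(\one)$ has relative error at most $\gamma^{n+1}$. With $\alpha=r/(1+r)$ and $r\to\infty$ in Lemma~\ref{lemma.chain}, we get $1-b_n/a_n\to\gamma^{n+1}$. Hence no algorithm guarantees a smaller error, in the sense of P1), over all such positive concave mappings. This is a counterpart of the results in \cite{goyal,jang}. Knowing the lower bounding matrix of \cite{source} does not help, because it is zero for bounded mappings.
\end{remark}

\section{Max-min optimization for elastic mappings}
\label{sect.maxmin}

Let $Q_2(\kappa,\epsilon)$ be the dimension-free complexity of P2) for normalized elastic mappings. A query to $T$ is a query to every mapping $cT$, and it probes all parts of the network at once. We might therefore expect that the tests of a bisection could share their queries. We construct a mapping that prevents this. Each binary digit of $c^\star$ is stored at the end of a chain. The chains are attached to the nodes of a tree, and a query can advance only the chains along one path.

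\subsection{A family of hard mappings}

We use switches with $r=1$, $\alpha=1/2$, and $\tau=3$. Inspection of the two branches shows that
\begin{equation}\label{eq.gate}
G_1(a,b)\ge a/4,\qquad G_{-1}(a,b)\le4b.
\end{equation}
Let $D\ge J\ge26$ be integers with $\kappa\ge2^{70D}$, and define
\begin{gather*}
W:=2^J,\quad R:=2^{40D},\quad\Lambda:=8W^2\sqrt R,\\
H:=8^{-D}R/W,\quad L:=18^D\Lambda.
\end{gather*}
The numbers $H$ and $L$ serve as high and low signal levels. They satisfy
\begin{equation}\label{eq.levels}
\frac{H}{W^2L}=\frac{\sqrt R}{8\cdot144^DW^5}\ge2^{7D-3}\ge16.
\end{equation}

Consider the binary tree with root $I_0:=\{1,\ldots,W\}$ and singleton leaves. An inner node $I=\{l+1,\ldots,h\}$ with midpoint $m=(l+h)/2$ has the children $I^-:=\{l+1,\ldots,m\}$ and $I^+:=\{m+1,\ldots,h\}$. The mapping $T$ has three groups of coordinates.

\emph{Sources.} There are coordinates $u_1,\ldots,u_W$. The component of $T$ associated with $u_w$ is
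\[
1+\frac{u_w\ps(4WR)}{\lambda_w},\qquad\lambda_w:=1+\frac{w-1/2}{W}.
\]
We attach to each node two functions of the sources, which are not additional coordinates. They are given by $U_{I_0}:=R$, $V_{I_0}:=1$, and
\begin{align*}
U_{I^-}&:=U_I,&V_{I^-}&:=V_I+u_m,\\
U_{I^+}&:=U_I\ps u_m,&V_{I^+}&:=V_I.
\end{align*}

\emph{Chains.} Each inner node $I$ carries an independent random chain of length $D$, with blocks $\bx^{(I,j)}$, sets $S_{I,j}$, and last coordinate $y_I$. In block $0$, the components of $T$ equal $R$ on $S_{I,0}$ and $1$ elsewhere. In block $j+1$, they are
\[
f_i(\bx):=1+G_{s(i)}^{S_{I,j}}\big(\chi_I(\bx^{(I,j)})\big),
\]
where $\chi_I(\xi):=\sqrt R\,V_I+(\xi\ps U_I)$.

\emph{Output.} Define functions $F_I$ by
\[
F_{\{w\}}:=u_w,\qquad F_I:=(y_I\ps F_{I^-})+F_{I^+}.
\]
There is one more coordinate, and its component of $T$ is $1+\kappa WF_{I_0}/H$.

The mapping $T$ is continuous on $\real_+^N$ and normalized. It is elastic by Lemmas~\ref{lemma.calculus} and~\ref{lemma.switch}. The last sets of the chains define a walk in the tree: from an inner node $I$, move to $I^-$ if $S_{I,D}\ne\emptyset$, and to $I^+$ otherwise. Let $\{w_I\}$ be the leaf reached from $I$, and let $w^\star:=w_{I_0}$.

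\begin{lemma}\label{lemma.value}
With $c_v:=1+v/W$, the above mapping satisfies $c^\star\in[c_{w^\star-1},c_{w^\star}]\subset[1,2]$.
\end{lemma}
\begin{IEEEproof}
Fix $v\in\{0,\ldots,W\}$. The mapping $c_vT$ has a fixed point, because each source solves a scalar equation with a bounded right-hand side, and the other coordinates are then determined in succession. All quantities below are evaluated at this fixed point.

The sources satisfy $u_w=c_v+(c_v/\lambda_w)(u_w\ps(4WR))$, so $u_w\le10WR$. If $w>v$, then $c_v/\lambda_w\le1-1/(4W)$, which gives $u_w\le8W$. If $w\le v$, then $c_v/\lambda_w\ge1+1/(4W)$. In this case $u_w+4WR\ge(1+1/(4W))4WR$; i.e., $u_w\ge R$.

Let $I=\{l+1,\ldots,h\}$ be an inner node with $l<v<h$. Every source $u_m$ occurring in $U_I$ has $m\le l$, and every source occurring in $V_I$ has $m\ge h$. There are fewer than $J$ such sources, so $U_I\ge R/W$ and $\sqrt R\,V_I\le\Lambda$. Hence
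\[
\tfrac12\min\{\xi,R/W\}\le\chi_I(\xi)\le\Lambda+\xi.
\]
By \eqref{eq.gate}, $1\le c_v\le2$, and induction on $j$, the coordinates of block $j$ are at least $8^{-j}R/W$ on $S_{I,j}$ and at most $18^j\Lambda$ elsewhere. For the second bound we use $2(1+4(\Lambda+18^j\Lambda))\le18^{j+1}\Lambda$. Thus, if $l<v<h$,
\begin{equation}\label{eq.bit}
y_I\ge H\ \text{ if }S_{I,D}\ne\emptyset,\qquad y_I\le L\ \text{ otherwise.}
\end{equation}

We now show, from the leaves upward, that every node satisfies
\begin{equation}\label{eq.tree}
F_I\ge H/|I|\ \text{ if }v\ge w_I,\qquad F_I\le|I|L\ \text{ if }v<w_I.
\end{equation}
For leaves, this follows from the bounds on the sources. For an inner node, we use $F_I\ge F_{I^+}$ if $v\ge w_{I^+}$, and $F_I\le F_{I^-}+F_{I^+}$ if $v<w_{I^-}$. In the remaining case $w_{I^-}\le v<w_{I^+}$, so $l<v<h$ and \eqref{eq.bit} applies. If $S_{I,D}\ne\emptyset$, then $v\ge w_I$ and $F_I\ge\frac12\min\{H,2H/|I|\}=H/|I|$. Otherwise, $v<w_I$ and $F_I\le L+|I|L/2\le|I|L$. This proves \eqref{eq.tree}.

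By \eqref{eq.levels} and \eqref{eq.tree}, the output coordinate exceeds $\kappa$ if $v\ge w^\star$, and it is at most $2+\kappa/8\le\kappa$ if $v<w^\star$. For every node, $U_I\le R$ and $V_I\le10W^2R$. By Lemma~\ref{lemma.switch}, all other coordinates are therefore at most $24W^2R^{3/2}\le2^{70D}\le\kappa$. We conclude that the fixed point of $c_vT$ belongs to $[0,\kappa]^N$ if and only if $v<w^\star$.
\end{IEEEproof}

An algorithm is free to query vectors that do not resemble any fixed point. The next lemma limits what such queries can achieve. We call a node $I$ \emph{active} at $\bx$ if $U_I>\sqrt R\,V_I$ at $\bx$.

\begin{lemma}\label{lemma.active}
The following holds at every $\bx\in\real_+^N$:
\begin{enumerate}
\item An inactive node has no active child, and an active node has at most one.
\item The ratio of any two inputs of a switch is at most $1+\sqrt R$. All switches in the chain of an inactive node are idle.
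\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The ratio $U_I/V_I$ equals $R$ at the root and does not increase from a node to its children. Since $U_{I^+}\le u_m\le V_{I^-}$, we have
\[
\frac{U_{I^-}}{V_{I^-}}\cdot\frac{U_{I^+}}{V_{I^+}}=\frac{U_I}{V_I}\cdot\frac{U_{I^+}}{V_{I^-}}\le R,
\]
so two siblings cannot both be active. The inputs of a switch in the chain of $I$ lie in $[\sqrt R\,V_I,\sqrt R\,V_I+U_I]$. Their ratios are at most $1+\sqrt R$ in all cases, and at most $2<\tau$ if $I$ is inactive.
\end{IEEEproof}

\subsection{Optimality of bisection}

\begin{proposition}\label{prop.p2}
For all $\kappa\ge2$ and $\epsilon\in\,]0,1/4]$,
\[
Q_2(\kappa,\epsilon)\le\lceil\log_2(1/\epsilon)\rceil\,\lceil\log_2(2\kappa\ln(4/\epsilon))\rceil.
\]
There are absolute constants $C',\kappa_0,\epsilon_0>0$ such that, for all $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$,
\[
Q_2(\kappa,\epsilon)\ge C'\ln\kappa\cdot\ln\min\{\kappa,1/\epsilon\}.
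\]
In particular, $Q_2(\kappa,\epsilon)=\Theta(\log\kappa\,\log(1/\epsilon))$ uniformly for $\kappa\ge\kappa_0$ and $1/\kappa\le\epsilon\le\epsilon_0$.
\end{proposition}
\begin{IEEEproof}
(Upper bound) For $c\in[1,2]$, apply Lemma~\ref{lemma.solve} and Corollary~\ref{cor.square} to $cT$ with accuracy $\epsilon/4$. If the last iterate leaves $[0,\kappa]^N$, then $c^\star\le c$. Otherwise, $cT$ has a fixed point $\bx_c$ with $(1-\epsilon/4)\bx_c\le\kappa\one$. Using this scaled vector in the definition of $c^\star$, we get $c^\star\ge(1-\epsilon/4)c\ge c-\epsilon/2$ by monotonicity. Bisection of $[1,2]$ thus maintains an interval $[c',c'']$ with $c'-\epsilon/2\le c^\star\le c''$. After $\lceil\log_2(1/\epsilon)\rceil$ tests, we return $c'$.

(Lower bound) Choose
\[
D:=\Big\lfloor\frac{\log_2\kappa}{70}\Big\rfloor,\qquad J:=\min\Big\{D,\Big\lfloor\log_2\frac1{4\epsilon}\Big\rfloor\Big\},
\]
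with $\kappa_0$ and $\epsilon_0$ such that $J\ge26$. It suffices to show that an algorithm with $n\le D(J-2)/8$ queries succeeds on the random mapping with probability below $2/3$. We condition on the random bits of the algorithm.

\emph{Step 1: a simulated run.} Let the counter $k_I$ be the number of queries so far at which $I$ was active. We call $S_{I,j}$ \emph{exposed} if $j\le k_I$. When a query arrives, we update the counters and expose the new sets, in order from the root downward. We then answer with the mapping in which switch $j$ of the chain of $I$ is replaced by the geometric mean of its inputs whenever $j\ge k_I$.

The answers, and the decisions about what to expose, depend only on exposed sets. Hence, given the history, the unexposed sets are independent and have their original distributions. A replaced switch of an inactive node is idle by Lemma~\ref{lemma.active}. The set of a replaced switch of an active node was unexposed when the query was chosen. By Lemmas~\ref{lemma.switch} and~\ref{lemma.active}, such a switch is idle with conditional probability at least $1-\delta$. For $d$ sufficiently large, the simulated and the true runs therefore differ with probability at most $nWD\delta\le0.05$. We analyze the simulated run from now on.

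\emph{Step 2: progress along the hidden path.} We call an inner node $I$ \emph{resolved} once $k_I$ reaches $D$, which is when $S_{I,D}$ is exposed. By Lemma~\ref{lemma.active}, at all times
\begin{equation}\label{eq.count}
k_{I^-}+k_{I^+}\le k_I.
\end{equation}
In particular, no node is resolved before its parent. Let $I_0\supset I_1\supset\cdots\supset I_J$ be the path to $w^\star$. For $j=0,\ldots,J-3$, set $Z_j:=0$ if $I_j$ becomes resolved during the run and $k_{I_{j+1}}>D/2$ at that moment. Set $Z_j:=1$ otherwise.

Condition on the history just before $S_{I_j,D}$ is exposed, or on the whole history if this never happens. This determines $Z_0,\ldots,Z_{j-1}$. In the second case $Z_j=1$. In the first case, \eqref{eq.count} shows that at most one child of $I_j$ has a counter above $D/2$, and $I_{j+1}$ is a uniformly random child. Hence
\[
\Pr(Z_j=1\mid Z_0,\ldots,Z_{j-1})\ge1/2,
\]
and $\sum_jZ_j$ stochastically dominates a binomial variable with parameters $J-2$ and $1/2$.

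Suppose that $I_{J-2}$ becomes resolved. For each $j$ with $Z_j=1$, at least $D/2$ further queries are needed after the resolution of $I_j$ to resolve $I_{j+1}$. Thus $\sum_jZ_j\le2n/D\le(J-2)/4$. By Hoeffding's inequality, this event has probability at most $\exp(-(J-2)/8)<0.05$.

\emph{Step 3: the output.} Suppose that $I_{J-2}$ is unresolved at the end. The first unresolved node $I$ of the path is determined by the history, and $|I|\ge4$. No descendant of $I$ is resolved, so $w^\star$ is conditionally uniform on $I$. Since $2\epsilon<1/W$, the output is within $\epsilon$ of at most two of the intervals $[c_{w-1},c_w]$. By Lemma~\ref{lemma.value}, it is correct with conditional probability at most $1/2$.

Altogether, the true run succeeds with probability at most $0.05+0.05+0.5<2/3$.
\end{IEEEproof}

\begin{remark}
The constants in the lower bound of Proposition~\ref{prop.p2} have not been optimized, and the result is an asymptotic one. All our lower bounds let $N$ grow with $\kappa$ and $1/\epsilon$. They do not exclude faster methods in a fixed dimension, or methods that exploit an explicit formula for $T$.
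\end{remark}

\section{Applications in Network Planning and Optimization}
\label{sect.app}

It remains to verify elasticity in concrete models. Given a mapping $T$ and a vector $\bar\bx$ of physical limits, we use the normalized mapping $\bx\mapsto T(T(\zero)\bx)/T(\zero)$ and
\[
\kappa:=\max\{2,\|\bar\bx/T(\zero)\|_\infty\}.
\]
Normalization preserves elasticity by Lemma~\ref{lemma.calculus}. A solution of P1) then either proves that the limits cannot be met, or proves that they are exceeded by at most the factor $1/(1-\epsilon)$.

\subsection{Load and power estimation}

We use the load coupling model of \cite{siomina,source}. Base station $i$ has load $\nu_i$, power $p_i$ per resource unit, and a nonempty set $\mathcal N_i$ of users. The gain from base station $i$ to user $j$ is $g_{i,j}>0$, and the noise power is $\sigma^2>0$. Let $\beta_j>0$ be the rate demand of user $j$, in nats per second, divided by the system bandwidth. With $\phi(a,b):=a/\ln(1+a/b)$, the coupling equations read
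\begin{equation}\label{eq.load}
\nu_ip_i=\sum_{j\in\mathcal N_i}\beta_j\,\phi\Big(p_i,\ \frac{\sigma^2+\sum_{k\ne i}\nu_kp_kg_{k,j}}{g_{i,j}}\Big).
\end{equation}
For fixed positive powers, dividing \eqref{eq.load} by $p_i$ gives the load mapping of \cite{source}. For fixed positive loads, dividing by $\nu_i$ gives the power mapping of \cite{power,source}, which is extended continuously by $\phi(0,b):=b$.

\begin{Cor}
The load mapping and the power mapping are elastic.
\end{Cor}
\begin{IEEEproof}
The function $\phi(a,b)=\int_0^1(a+b)^sb^{1-s}\,ds$ is concave. Its transform $\phi^{[1]}(a,b)=a\ln(1+b/a)$ is the perspective of $\ln(1+\cdot)$, so it is also concave. The result follows from Lemma~\ref{lemma.calculus}.
\end{IEEEproof}

Corollary~\ref{cor.square} therefore applies to both mappings, and its iteration count depends neither on the number of cells nor on the interfering gains. For example, if $\kappa\le10^6$, then 26 reciprocal steps in exact arithmetic reject the design or give every component with relative error $10^{-12}$. This includes power estimation, for which the spectral condition of \cite{source} is necessary but not sufficient.

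\subsection{Joint power control and beamforming}

Consider an uplink with nonzero channel vectors $\bh_1,\ldots,\bh_N$, noise power $\sigma^2>0$, and targets $\Gamma_i>0$ for the signal-to-interference-plus-noise ratios. The smallest power vector that meets the targets, if there is one, is the fixed point of the mapping with components
\[
f_i(\bx)=\Gamma_i\min_{\bw^H\bh_i=1}\Big(\sigma^2\|\bw\|^2+\sum_{k\ne i}x_k|\bw^H\bh_k|^2\Big).
\]
These functions have the form \eqref{eq.rep}, and $f_i(\zero)=\Gamma_i\sigma^2/\|\bh_i\|^2>0$. Hence the mapping is elastic. It remains so if we add feasible convex constraints on $\bw$, or if we replace each interference amplitude by its supremum over a bounded set of channels. In these models, $c^\star$ is the largest common factor by which the targets can be scaled within the budget.

By Proposition~\ref{prop.rep}, the hard mappings of Sects.~\ref{sect.fixed} (for $r=1$) and~\ref{sect.maxmin} also have the form \eqref{eq.rep}. Our bounds are thus tight for beamforming with general convex constraints and amplitudes, when it is accessed as in Definition~\ref{def.query}. We do not claim the lower bounds for the particular model \eqref{eq.load} or for unconstrained beamforming. Selection among finitely many base stations typically destroys differentiability, and it is then outside the elastic class.

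\section{Conclusions}

The mappings used for load estimation, power estimation, and receive beamforming are concave in both direct and reciprocal variables. This property gives an increasing iteration that tests feasibility and squares the relative error from its first step. Over the elastic class and in high dimension, its number of queries is optimal up to an additive constant and a factor of two in the term $\log_2\kappa$. In the same model, max-min optimization is strictly harder: for large $\kappa$ and small $\epsilon\ge1/\kappa$, each binary digit of the utility costs as much as a full feasibility test, up to a constant factor. The exact coefficient of $\log_2\kappa$, and the complexity of the particular network models, remain open.

\end{document}
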